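# Rank-Adaptive Matrix Estimation with Designed Inputs: The Optimal Tradeoff Between Samples and Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown matrix $A\in\mathbb R^{p\times d}$ is observed through responses $Ax+\eta$, where $\eta$ is isotropic Gaussian noise of known variance $\sigma^2$. The learner chooses $n\gtrsim d$ inputs in the unit ball, in $R$ rounds. We determine the optimal squared Frobenius error for all $p$, $d$ and $R$, at constant confidence and up to universal constants. It equals

$$\min_{k\ge1}\Big\{\frac{\sigma^2k}{n}\Big(d^2+kp+d\sqrt{kp\,\Lambda_{k,R}}\Big)+\sum_{i>k}s_i^2(A)\Big\},\qquad \Lambda_{k,R}=\min_{1\le j\le R}\;j\,(p/k)^{1/(2j-1)} .$$

One algorithm attains this error for every $A$, with no knowledge of its rank or spectrum. The matching lower bound is minimax over a neighborhood of each $A$, and also over the matrices that are at least as compressible as $A$. In this sense, adapting to the rank costs no extra round and at most a constant factor in samples. Extra rounds can save a polynomial factor. For rank one and $p=d^2$, one, two and three rounds need order $d^3$, $d^{7/3}$ and $d^{11/5}$ samples at unit noise and unit accuracy.

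## 1 INTRODUCTION

Consider the estimation of $A\in\mathbb R^{p\times d}$ from pairs $(x_i,y_i)$, where $y_i$ is a noisy version of $Ax_i$. Zheng, Jedra and Proutière (2025) study algorithms that choose an effective rank from the data. For Gaussian covariates with covariance $\Sigma$, their thresholded least squares estimator (T-LSE) has squared error of order at most

$$\min_k\Big\{\frac{\sigma^2k(p+d)}{n\lambda_{\min}(\Sigma)}+\sum_{i>k}s_i^2(A)\Big\}.$$

Their lower bounds show that the covariates, as well as $A$, determine how many singular values are worth estimating.

In many experiments the learner chooses the covariates. It then pays to excite the leading right singular vectors of $A$. These vectors are unknown, and so is the number of them that matter. Moreover, an experiment can usually be redesigned only a few times. What is the best error with $R$ rounds? How many rounds suffice to match a fully sequential design? Must some rounds be spent on finding the rank? We answer these questions for inputs in the unit ball and isotropic Gaussian noise of known variance.

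For $1\le k\le p\wedge d$, define

$$\tau_{k,R}=d^2+kp+d\sqrt{kp\,\Lambda_{k,R}},\qquad \mathrm{Err}_R(A,n)=\min_k\Big\{\frac{\sigma^2k\,\tau_{k,R}}n+\sum_{i>k}s_i^2(A)\Big\}.$$

Here $\Lambda_{k,R}$ is as in the abstract, with $j$ an integer. It decreases from $p/k$ at $R=1$ to order $\log(ep/k)$ for large $R$.

*1. Lower bounds for every number of rounds.* No $R$-round algorithm improves on $\mathrm{Err}_R(A,n)$ by more than a universal factor throughout a neighborhood of $A$. This holds even if the algorithm knows the effective rank and chooses the lengths of its rounds from the data (Theorems 4.1 and 4.3).

*2. A rank-adaptive algorithm that attains them.* For $n\gtrsim d$, one algorithm has squared error $O(\mathrm{Err}_R(A,n))$ with probability $0.9$, for every $A$ (Theorem 6.1). It needs no spectral gap and no bound on the norm or condition number of $A$.

*3. The number of rounds that are needed.* For fixed rank and $p=d^\alpha$, we find the least number of rounds that matches the fully sequential rate. It is finite for $\alpha\ne2$, and of order $\log d$ for $\alpha=2$ (Corollary 7.1).

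**Notation.** The letters $c,C$ denote positive universal constants that may change from line to line, and $\lesssim$, $\asymp$ hide such constants. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Singular values $s_i(\cdot)$ and eigenvalues $\mu_i(\cdot)$ are in decreasing order, and $t_k(A)=\sum_{i>k}s_i^2(A)$. A *$b$-frame* is a $d\times b$ matrix with orthonormal columns. Random frames are uniformly distributed.

## 2 PRELIMINARIES

**Model and objective.** The responses are $y_i=Ax_i+\eta_i$, where $|x_i|\le1$ and the $\eta_i$ are independent $\mathcal N(0,\sigma^2I_p)$ vectors. An *$R$-round algorithm* begins each round by choosing a finite, possibly empty, list of inputs. The list may depend on earlier rounds and on a random seed. After $R$ rounds and at most $n$ samples in total, the algorithm returns $\hat A$. Every sequential algorithm is an $R$-round algorithm for all $R\ge n$. We write $R=\infty$ for this case.

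The model covers two settings.

1. *Multivariate regression* with designed covariates.
2. *Identification of an input matrix.* Suppose $z_{t+1}=A_0z_t+Ax_t+\eta_t$, where the state is observed and $A_0$ is known. Take $y_t=z_{t+1}-A_0z_t$. A round is then a segment of open-loop input.

**Effective rank.** Set $\lambda_k=\sigma^2\tau_{k,R}/n$ and
$$k^\star=\min\{k\ge1:\ t_k(A)\le k\lambda_k\}.$$
The sequence $\lambda_k$ is nondecreasing and $\lambda_k/k$ is nonincreasing. For $1\le j<k^\star$ this gives
$$t_j(A)\ge(k^\star-1)\lambda_{k^\star-1}\ge\tfrac14k^\star\lambda_{k^\star}.\tag{1}$$
Consequently
$$\tfrac14k^\star\lambda_{k^\star}\le \mathrm{Err}_R(A,n)\le2k^\star\lambda_{k^\star}.\tag{2}$$

## 3 RELATED WORK

**Fundamental limits.** Zheng et al. (2025) obtain instance-specific lower bounds from low-rank perturbations of $A$, with covariates that the learner does not control. Our neighborhoods follow theirs. Arias-Castro, Candès and Davenport (2013) show that adaptive sensing of sparse vectors gains at most a logarithmic factor in the worst case. Limited adaptivity has been studied for bandits (Perchet et al., 2016) and for matrix recovery from general linear measurements (Kacham and Woodruff, 2023). Halikias, Hochstenbach and Townsend (2026) show that, without the transpose, near-optimal low-rank approximation needs $d$ products even in the absence of noise.

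Simchowitz, El Alaoui and Recht (2018) prove query lower bounds for PCA by controlling the growth of the overlap with a planted vector. We borrow their plan of lifting a rank-one tail bound to a matrix recursion. Rajaraman et al. (2024) track a similar growth in ridge bandits. The new difficulty here is that a response reveals the right factor of $A$ only through what has been learned about the left factor.

**Algorithms and their guarantees.** For given covariates, rank adaptation by thresholding is developed by Bunea, She and Wegkamp (2011), Chatterjee (2015) and Zheng et al. (2025).

The closest work on design is by Wagenmaker et al. (2024). For a matrix of rank $k$ with right singular frame $V$, they derive the criterion
$$(p-k)\operatorname{tr}\big((V^\top S_nV)^{\dagger}\big)+k\operatorname{tr}(S_n^{\dagger}),\qquad S_n=\sum_ix_ix_i^\top,$$
and propose an iterative design that takes the rank as an input. Optimizing this criterion with $V$ known accounts for the terms $d^2+kp$ in $\tau_{k,R}$. The third term is the cost of finding $V$ in $R$ rounds.

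Our algorithm builds on randomized subspace iteration (Halko, Martinsson and Tropp, 2011) and the noisy power method (Hardt and Price, 2014). It also uses rank estimation from sketches (Meier and Nakatsukasa, 2024), and the fact that the short singular vectors of a tall matrix can be estimated at lower signal levels than the long ones (Cai and Zhang, 2018).

## 4 INSTANCE-SPECIFIC LOWER BOUNDS

Proofs for this section are in Appendix B.

### 4.1 Perturbations of a given rank

**Theorem 4.1.** *Fix $A$, $n\ge1$, $R\ge1$ and $1\le k\le p\wedge d$. For every $R$-round algorithm, there is a matrix $\Delta$ with $\operatorname{rank}\Delta\le k$ and $\|\Delta\|_F^2\le k\lambda_k/4$ such that*
$$\mathbb P_{A+\Delta}\big(\|\hat A-A-\Delta\|_F^2\ge c\,k\lambda_k\big)\ge\tfrac12 .$$

The main step is the next lemma. It bounds the overlap that a learner can achieve with a hidden direction in terms of the excitation that this direction has already received.

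**Lemma 4.2.** *Let $\sigma=1$, $k\le d\le p$ and $T>0$. Let the unknown matrix be $(T/(n\sqrt p))^{1/2}\,UG^\top$, where $U\in\mathbb R^{p\times k}$ and $G\in\mathbb R^{d\times k}$ are independent standard Gaussian matrices. Suppose that a sequential algorithm uses inputs $x_1,\dots,x_n$ and returns a vector $\xi$ with $|\xi|\le1$. Put $K=\frac Tn\sum_iG^\top x_ix_i^\top G$. If $a_0\ge C(T^2+k\log(ed/k))$, then*
$$\mathbb E\big[\xi^\top G(a_0I+TK)^{-1}G^\top\xi\big]\le C .$$

### 4.2 Lower bounds at the effective rank

Define a neighborhood of $A$ and the class of matrices at least as compressible as $A$:
$$\mathcal D(A)=\{A+\Delta:\ \operatorname{rank}\Delta\le k^\star,\ \|\Delta\|_F^2\le k^\star\lambda_{k^\star}/4\},$$
$$\mathcal T(A)=\{A':\ t_j(A')\le t_j(A)\text{ for all }j\ge1\}.$$

**Theorem 4.3.** *Let $\mathcal C$ be $\mathcal D(A)$ or $\mathcal T(A)$. For every $R$-round algorithm, there is $A'\in\mathcal C$ such that*
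$$\mathbb P_{A'}\big(\|\hat A-A'\|_F^2\ge c\,\mathrm{Err}_R(A,n)\big)\ge\tfrac12 .$$
*Moreover, $\mathrm{Err}_R(A',n)\le13\,\mathrm{Err}_R(A,n)$ for all $A'\in\mathcal C$.*

## 5 SUBSPACE ITERATION WITH A REUSED PILOT

In Sections 5 and 6 we describe the procedures for $\sigma=1$. The general case follows by rescaling. Proofs for this section are in Appendix C.

**Probes.** To *probe* a $b$-frame $X$ with *effort* $m>0$ is to observe $Y=AX+N/\sqrt m$, where $N$ is standard Gaussian. This takes $b\lceil m\rceil$ samples, obtained by scaling and repeating each column. The *debiased Gram matrix* of the probe is $Y^\top Y-(p/m)I$.

**One step.** The learner cannot multiply by $A^\top$. It uses instead a *pilot* $\bar A=A+Z$, where $Z$ has independent $\mathcal N(0,\nu/d)$ entries. Fix a level $\lambda>0$ and an even block size $b$. A *step with gain $\rho\ge1$* maps a $b$-frame $X$ to a $b$-frame $X^+$ as follows.

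1. Probe $X$ with effort $m\ge\rho p\nu/\lambda^2$, and form $B_0=\bar A^\top Y$.
2. Set $\hat\gamma=\lambda/\sqrt\rho+s_{b/2}(B_0)$ and $B=B_0+\hat\gamma\,\Xi/\sqrt d$, where $\Xi$ is a fresh $d\times b$ standard Gaussian matrix.
3. Let $X^+$ be an orthonormal basis of the range of $B$.

Every step uses the same pilot. This reuse is what gives the optimal dependence on $R$.

**Analysis.** Let $C_1$ be a fixed constant. Let $H$ be a sufficiently large even integer, and then let $c_0$ be sufficiently small. Put $b=Hk$ and assume
$$d\le p,\qquad k\le c_0d,\qquad \sum_i\min\{1,s_i^2(A)/\lambda\}\le C_1k,\qquad \nu\le\lambda\le3p\nu/d.\tag{3}$$
Write $A=USV^\top+A_\perp$, where the first term contains the $r$ singular values with $s_i^2>\lambda$. Then $r\le C_1k$, $\|A_\perp\|^2\le\lambda$ and $\|A_\perp\|_F^2\le C_1k\lambda$. For $i\le r$, define
$$a_i(X)=\min\{|z|:\ V^\top Xz=e_i\}.$$
A small value means that $X$ excites the $i$-th singular direction well.

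**Lemma 5.1.** *Assume (3) and $r\ge1$. With probability at least $0.99$ over the pilot, there is a $d\times d$ matrix $W$, determined by $A$ and the pilot, with the following properties.*

*(i) $\|W\|\le1$, $\|W\|_F^2\le Ck$, and $|A_\perp x|\le C\sqrt\lambda\,|Wx|$ for all $x$.*

*(ii) For every $b$-frame $X$, every $\rho\ge1$ and all $i\le r$, a step with gain $\rho$ satisfies*
$$\|WX^+\|\le\chi\big(\sqrt{k/d}+\sqrt\rho\,\|WX\|\big),$$
$$a_i(X^+)\le\chi\Big(1+\frac{\lambda}{s_i^2}\big(\rho^{-1/2}+\|WX\|\big)a_i(X)\Big).$$
*Here $\chi\ge1$ and $\mathbb E\chi^4\le C$, where the expectation is over $N$ and $\Xi$.*

Each step may lose a constant factor in each inequality. The next theorem shows that these losses do not accumulate in the final error.

**Theorem 5.2.** *Fix a pilot as in Lemma 5.1. Let $\ell\ge k$, and let $X_0$ be a $b$-frame with*
$$\|WX_0\|\lesssim\sqrt{\ell/d},\qquad \max_{i\le r}a_i(X_0)\lesssim\sqrt{d/\ell}.\tag{4}$$
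*Perform $L$ steps with gains $\rho^{(0)},\dots,\rho^{(L-1)}\ge1$, and put $\vartheta=\min\{1,\frac\ell d\prod_j\rho^{(j)}\}$. Probe $X_L$ with effort $p/(\lambda\vartheta)$, and let $Q$ be the orthogonal projector onto the range of the response. Then*
$$\mathbb E\|A-QA\|_F^2\le Ck\lambda,$$
*where $C$ does not depend on $L$ or on the gains.*

## 6 THE RANK-ADAPTIVE ALGORITHM

The procedure below uses at most $C(n+d)$ samples. To meet a budget of $n\ge C'd$ samples, run it with a small constant multiple of $n$.

**One round, or few outputs.** If $R=1$ or $p<8d$, probe $I_d$ with effort $n/d$ and discard the singular values below $C\sqrt{d(p+d)/n}$. This is T-LSE with an isotropic design.

**Parameters in the remaining case.** Let $J\ge2$ be the largest integer $J\le R$ with $2^{2J-1}d\le p$. Set
$$\rho_k=(p/k)^{\frac1{2J-1}},\qquad \psi_k=d\sqrt{Jkp\rho_k},\qquad \lambda'_k=\frac{d^2+kp+\psi_k}n,\qquad\nu=\frac{d^2}n.$$
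Let $\mathcal K$ be the set of powers of two in $[1,c_0d]$. Let $\varrho\ge2$ be the largest power of two not exceeding $\rho_d$. For $k\in\mathcal K$, obtain $\ell(k)$ by rounding $k$ up to a power of $\varrho$ and capping the result at $\max\mathcal K$. Thus $k\le\ell(k)\le k\rho_k$.

**Round 1.** Perform the following probes, independently.

1. *Pilots.* Probe $I_d$ twice with effort $n/d$. Call the responses $\bar A$ and $\bar A'$.
2. *Rank tests.* For each $k\in\mathcal K$, probe a random $3k$-frame with effort $d\sqrt{p/k}/\lambda_k'$. Accept $k$ if the smallest eigenvalue of the debiased Gram matrix is at most $C_2k\lambda'_k/d$.
3. *Starting frames.* For each value $\ell$ taken by $\ell(\cdot)$, draw a random $H\ell$-frame $\Omega_\ell$. Probe it twice with effort
$$m_\ell=\max_{k:\,\ell(k)=\ell}\ \frac{\psi_k}{\sqrt J\,\ell\,\lambda'_k}.$$

**Later rounds.** If no $k$ is accepted, return $\bar A'$. Otherwise let $k$ be the smallest accepted value, and put $\lambda=\lambda'_k$, $\ell=\ell(k)$ and $b=Hk$.

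Let $O$ contain the top $b$ right singular vectors of the first response to $\Omega_\ell$, and set $X_0=\Omega_\ell O$. The second response, multiplied by $O$, is a probe of $X_0$. So the first step needs no new samples.

Perform $L=\min\{J-1,\lceil\log_2(d/k)\rceil\}$ steps with pilot $\bar A$. The first has gain $k\rho_k/\ell$ and uses the probe just described. Each later step takes one round, and has gain $\rho_k$ and effort $\rho_kp\nu/\lambda^2$. In one more round, obtain $Q$ as in Theorem 5.2. Return $\hat A=Q\bar A'$.

The number of rounds is $L+1\le R$. The computation consists of matrix products and singular value decompositions.

**Theorem 6.1.** *Let $R\ge1$ and $n\ge Cd$. The algorithm depends only on $(p,d,n,R,\sigma)$, and uses at most $R$ rounds and $n$ samples. For every $A\in\mathbb R^{p\times d}$,*
$$\mathbb P_A\big(\|\hat A-A\|_F^2\le C\,\mathrm{Err}_R(A,n)\big)\ge0.9 .$$

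The proof is in Appendix D. Combining it with Theorem 4.3 gives the main result.

**Corollary 6.2.** *For $n\ge Cd$ and every $A$, the $R$-round minimax squared error at confidence $0.9$ is of order $\mathrm{Err}_R(A,n)$, both over $\mathcal D(A)$ and over $\mathcal T(A)$. One algorithm attains it on all these classes simultaneously.*

## 7 HOW MANY ROUNDS ARE NEEDED

By Theorems 4.1 and 6.1, estimating every matrix of rank at most $k$ to Frobenius error $\varepsilon$, with probability $0.9$, takes
$$N_R\asymp\sigma^2k\,\tau_{k,R}/\varepsilon^2$$
samples, whenever this quantity is at least $Cd$. If $p\lesssim d$, then $\tau_{k,R}\asymp d^2$ for all $R$. In that case T-LSE is minimax optimal even among sequential designs.

Tall matrices behave differently. For $k=1$ and $p=d^2$, the orders are as follows.

| Rounds | $1$ | $2$ | $3$ | fixed $R$ | unlimited |
|---|---|---|---|---|---|
| $\tau_{1,R}$ | $d^3$ | $d^{7/3}$ | $d^{11/5}$ | $d^{2+1/(2R-1)}$ | $d^2\sqrt{\log d}$ |

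**Corollary 7.1.** *Fix $k$, $\varepsilon$, $\sigma$ and $\alpha\ge1$. Let $p=\lceil d^\alpha\rceil$ and $d\to\infty$.*

- *If $\alpha<2$, a fixed $R$ gives $N_R=O(N_\infty)$ if and only if $R\ge1/(2-\alpha)$.*
- *If $\alpha>2$, a fixed $R$ gives $N_R=O(N_\infty)$ if and only if $R\ge1+1/(\alpha-2)$.*
- *If $\alpha=2$, then $N_R=O(N_\infty)$ if and only if $R=\Omega(\log d)$.*

*Proof.* For $\alpha\ne2$, $\tau_{k,\infty}$ has order $d^{\max\{2,\alpha\}}$. For fixed $R$, the third term of $\tau_{k,R}$ has order $d^{1+\alpha R/(2R-1)}$. Comparing exponents gives the first two claims. For $\alpha=2$, the condition is $\Lambda_{k,R}=O(\log d)$. Put $x=j^{-1}\log(p/k)$. Then $j(p/k)^{1/(2j-1)}/\log(p/k)$ lies between $e^{x/2}/x$ and $e^x/x$, which gives the last claim. ∎

## 8 CONCLUSION

With designed inputs, the optimal error is again a balance between estimation and approximation. The cost per singular value now depends on the number of rounds, and we have determined that dependence up to universal constants. A suitable rank can be selected within the first round.

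The results assume Euclidean input constraints, isotropic Gaussian noise of known variance, and constant confidence. We have not addressed other input sets or the optimal dependence on the confidence level.

## A Gaussian tools

Throughout the appendices, $\sigma=1$. We use four standard facts.

**(G1)** Let $\Phi$ be a standard Gaussian matrix with $b$ columns, or $\sqrt d$ times a random $b$-frame. For fixed $B$ and $x\ge0$, with probability at least $1-e^{-x^2}$,
$$\sup_{|z|=1}\big||B\Phi z|-\|B\|_F\big|\le C\|B\|(\sqrt b+x).$$
For a single $z$, this is concentration of Lipschitz functions. The uniform statement follows by applying a $1/4$-net to the quadratic form $|B\Phi z|^2-\|B\|_F^2|z|^2$.

**(G2)** Let $\Phi$ be a $u\times v$ standard Gaussian matrix with $u\le v$. For $x>0$,
$$\mathbb P\Big(s_u(\Phi)\le x\,\frac{v-u+1}{e\sqrt v}\Big)\le x^{v-u+1}.$$
See Chen and Dongarra (2005) or Halko et al. (2011, Proposition A.3). The case $u=1$ is a chi-square bound. If $v\ge\max\{4u,100\}$ and $B$ is fixed, restricting to $v-u$ dimensions of $\ker B$ gives
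$$\mathbb E\big(\sqrt v/s_u(B+\Phi)\big)^{24}\le C.$$

**(G3)** Let $Y=B+N/\sqrt m$ be $p\times b$, with $B$ fixed and $b\le p$. With probability at least $1-e^{-10b}$,
$$\tfrac12B^\top B-\epsilon I\preceq Y^\top Y-\tfrac pmI\preceq2B^\top B+\epsilon I,\qquad\epsilon=C\sqrt{pb}/m.$$
To see this, let $\Pi$ project onto the range of $B$. By (G1), $\|\Pi N\|^2\lesssim b$ and $\|N^\top N-pI\|\lesssim\sqrt{pb}$. At a unit vector $z$, the cross term is at most $\frac12|Bz|^2+2\|\Pi N\|^2/m$ in absolute value.

**(G4)** If $X$ is a Gaussian vector with any mean and total variance $v$, then $\mathbb P(|X|^2\le xv)\le\sqrt{ex}$. This follows from $\mathbb Ee^{-t|X|^2}\le(1+2tv)^{-1/2}$ with $t=1/(2xv)$.

## B Proofs of the results in Section 4

We embed the samples in continuous time. Split $[0,T]$ into $n$ equal intervals, and let $x_t$ be the input used on the current interval. The normalized increments of
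$$dy_t=\beta\,UG^\top x_t\,dt+dB_t,\qquad\beta=p^{-1/4},$$
where $B$ is a standard Brownian motion, have the law of the responses in Lemma 4.2. We use the Gaussian filtering formulas and Girsanov's theorem (Liptser and Shiryaev, 2001, Chapters 7, 11 and 12).

### B.1 A linear channel

Let $g\sim\mathcal N(0,I_d)$ and $f_t=\langle g,x_t\rangle$. For $L>0$, consider the scalar channel $dZ_t=\sqrt Lf_t\,dt+dB'_t$. Define
$$\Gamma_t=\Big(I+L\int_0^txx^\top ds\Big)^{-1},\qquad m_t=\sqrt L\,\Gamma_t\int_0^tx\,dZ,$$
$$\hat f_t=\langle m_t,x_t\rangle,\qquad e_t=f_t-\hat f_t,\qquad E_t=\int_0^te^2ds .$$

**Lemma B.1.** *Suppose that the inputs, and a final vector $\xi$ with $|\xi|\le1$, are chosen from the past of $Z$ and an independent seed. For $a\ge LT$,*
$$\mathbb P\big(\langle g,\xi\rangle^2\ge40a\ \text{ or }\ LE_T\ge40a\big)\le5e^{-a}.$$

*Proof.* Write $m=m_T$ and $\Gamma=\Gamma_T$. Then $g=m+\Gamma^{1/2}\zeta$, where $\zeta$ is standard Gaussian and independent of the data. Both $\operatorname{tr}(I-\Gamma)$ and $\log\det\Gamma^{-1}$ are at most $LT\le a$. Hence
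$$\mathbb E[e^{|g|^2/4}\mid\text{data}]\ge2^{d/2}\det(2I-\Gamma)^{-1/2}e^{|m|^2/4}\ge2^{d/2}e^{-a/2}e^{|m|^2/4}.$$
Since $\mathbb Ee^{|g|^2/4}=2^{d/2}$, we have $|m|^2\le6a$ except with probability $e^{-a}$. Outside a further event of probability $3e^{-a}$,
$$|\langle\Gamma^{1/2}\xi,\zeta\rangle|\le\sqrt{2a},\qquad\langle\Gamma^{1/2}m,\zeta\rangle\le|m|\sqrt{2a}.$$
It follows that $\langle g,\xi\rangle^2\le15a$ and $|g|^2-|\zeta|^2\le13a$.

Itô's formula for $(g-m_t)^\top\Gamma_t^{-1}(g-m_t)$ gives
$$LE_T=|g|^2-|\zeta|^2+\log\det\Gamma^{-1}-2\sqrt L\int_0^Te\,dB'.$$
By the exponential martingale inequality, the last term is at most $LE_T/2+4a$, except with probability $e^{-a}$. Thus $LE_T\le36a$. ∎

### B.2 The rank-one channel

Now let $dy_t=\beta uf_t\,dt+dB_t$, where $u\sim\mathcal N(0,I_p)$ is independent of $g$. Put $F_t=\int_0^tf^2ds$.

**Lemma B.2.** *Let $d\le p$. Suppose that the inputs and $\xi$, with $|\xi|\le 1$, are chosen from the past of $y$ and an independent seed. For $a\ge40T^2$,*
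$$\mathbb P\big(\langle g,\xi\rangle^2\ge Ca,\ TF_T\le a\big)\le Ce^{-a}.$$

*Proof.* Fix the seed. If $a\ge d$, the claim follows from the tail of $|g|^2$. So assume $a<d\le p$.

If $a>T\sqrt p$, condition on $u$. Except with probability $e^{-p}$, we have $|u|^2\le9p$. The component of $y$ along $u$ is then a linear channel with $LT\le9a$, and the other components are independent noise. Lemma B.1 applies.

In the remaining case, put $F_*=a/T$ and $E_*=40T$. Then
$$E_*\le F_*\le\beta^{-2}.$$

*Two laws.* Adjoin the channel $Z$ of Section B.1, with independent noise and $L=Da/T$. The constant $D$ is chosen below. The algorithm does not see $Z$. Let $\mathbb P$ be the law of $(g,y,Z)$. Let $\mathbb Q$ be their law when the equation for $y$ is changed to
$$dy_t=\beta u\hat f_t\,dt+dB_t.$$
Under $\mathbb Q$, the inputs and $\xi$ are functions of the past of $Z$ and of $(u,B)$. So Lemma B.1 applies under $\mathbb Q$, at level $Da$.

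Put $\hat F_t=\int_0^t\hat f^2ds$ and
$$\hat u_t=\frac{\beta\int_0^tf\,dy}{1+\beta^2F_t},\qquad\tilde u_t=\frac{\beta\int_0^t\hat f\,dy}{1+\beta^2\hat F_t}.$$
Work in the filtration of $(g,y,Z)$. The drift of $y$ is $\beta f\hat u$ under $\mathbb P$ and $\beta\hat f\tilde u$ under $\mathbb Q$. The drift of $Z$ is the same under both laws. These drifts are almost surely piecewise continuous, so the two laws are equivalent. Under $\mathbb P$, the innovation $dw=dy-\beta f\hat u\,dt$ is a Brownian motion, and
$$d\hat u=\frac{\beta f}{1+\beta^2F}\,dw.$$

*The drifts are close.* Let $\varsigma$ be the infimum of the times at which $F_t>F_*$ or $E_t\ge E_*$, capped at $T$. Let $\mathcal G$ be the event that, for all $t\le\varsigma$,
$$|\hat u_t|\le3\beta\sqrt{pF_*},\qquad\Big|\int_0^te\,dw\Big|\le3\sqrt{pE_*}.$$
Both processes are time-changed Brownian motions in $\mathbb R^p$, with clocks at most $\beta^2F_*$ and $E_*$. Doob's inequality gives $\mathbb P(\mathcal G^c)\le2e^{-p}$.

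On $\mathcal G$, for $t\le\varsigma$, Cauchy–Schwarz and $\beta^2F_*\le1$ give
$$\hat F_t\le4F_*,\qquad|\hat F_t-F_t|\le3\sqrt{F_*E_*},\qquad\Big|\int_0^te\,dy\Big|\le6\sqrt{pE_*}.$$
The identity
$$(1+\beta^2\hat F_t)(\hat u_t-\tilde u_t)=\beta\int_0^te\,dy+\beta^2(\hat F_t-F_t)\hat u_t$$
then yields $|\hat u_t-\tilde u_t|\le15\beta\sqrt{pE_*}$. The difference of the drifts is $\delta=\beta e\hat u+\beta\hat f(\hat u-\tilde u)$. Since $\beta^2\sqrt p=1$,
$$\int_0^\varsigma|\delta|^2dt\le33^2F_*E_*=D_0a,\qquad D_0=40\cdot33^2 .$$
This bound does not depend on $D$. Choose $D=D_0+2$.

*Change of measure.* Let $\mathcal B$ be the event that $E_\varsigma\ge E_*$, or that $\varsigma=T$ and $\langle g,\xi\rangle^2\ge40Da$. It is determined at time $\varsigma$, and it contains the event in the lemma if $C\ge40D$. By Lemma B.1, $\mathbb Q(\mathcal B)\le5e^{-Da}$. At time $\varsigma$,
$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(\int_0^\varsigma\langle\delta,dw\rangle+\frac12\int_0^\varsigma|\delta|^2dt\Big).$$
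Cauchy–Schwarz and the exponential supermartingale therefore give
$$\mathbb P(\mathcal B\cap\mathcal G)^2\le\mathbb Q(\mathcal B)\;\mathbb E_{\mathbb P}\Big[\mathbf 1_{\mathcal G}\frac{d\mathbb P}{d\mathbb Q}\Big]\le5e^{-Da}e^{D_0a}=5e^{-2a}.$$
Adding $\mathbb P(\mathcal G^c)\le2e^{-a}$ finishes the proof. ∎

### B.3 Proof of Lemma 4.2

Put $z=G^\top\xi$ and $M=a_0I+TK$. For a fixed unit vector $v\in\mathbb R^k$,
$$UG^\top=(Uv)(Gv)^\top+U(I-vv^\top)G^\top .$$
The second term is independent of $(Uv,Gv)$, so it can be treated as part of the seed. Lemma B.2 then applies with $g=Gv$ and $F_T=v^\top Kv$. A union bound over $a=a_0,2a_0,4a_0,\dots$ shows that
$$\langle z,v\rangle^2\le C\,v^\top Mv\tag{5}$$
except with probability $Ce^{-a_0}$.

Inequality (5) is homogeneous in $v$. The lattice $d^{-1/2}\mathbb Z^k$ has at most $(Cd/k)^{k/2}$ points of norm at most 2. By the assumption on $a_0$, (5) holds at all of them except with probability $(k/d)^2$.

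Suppose that it does. Given a unit vector $v$, round its coordinates to the lattice, independently and without bias. The result has norm at most 2. Averaging (5) over this rounding gives
$$\langle z,v\rangle^2\le C\big(v^\top Mv+\operatorname{tr}M/d\big).$$
We have $\operatorname{tr}K\le T\|G\|^2$ and $T^2\le a_0\le v^\top Mv$. Hence $\operatorname{tr}M/d\le(1+\|G\|^2/d)\,v^\top Mv$. Therefore $z^\top M^{-1}z\le C(1+\|G\|^2/d)$, and this bound has bounded mean.

On the exceptional event, use $z^\top M^{-1}z\le\|G\|^2/k$. By Cauchy–Schwarz, its contribution to the mean is at most $C(d/k)(k/d)=C$. ∎

### B.4 Proof of Theorem 4.1

Subtracting $Ax_i$ from each response reduces the claim to $A=0$. We construct a prior on matrices $\Delta$ of rank at most $k$ with two properties.

- $\mathbb E\|\Delta\|_F^2\le k\lambda_k/400$.
- Given the data and possibly some side information, $\Delta$ is Gaussian. Its total conditional variance is at least $ck\lambda_k$ with probability at least $0.9$.

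By (G4) and Markov's inequality, the events $\|\hat A-\Delta\|_F^2\ge c'k\lambda_k$ and $\|\Delta\|_F^2\le k\lambda_k/4$ then hold together with probability at least $1/2$. Some fixed $\Delta$ therefore satisfies the theorem. The prior depends on which term of $\tau_{k,R}$ dominates, up to constants.

*The terms $d^2$ and $kp$.* Take $(p',d')=(k,d)$ or $(p,k)$, respectively. Let $\Delta$ have independent $\mathcal N(0,\theta^2)$ entries on a $p'\times d'$ block, with $\theta^2=d'/(400n)$, and zeros elsewhere. For any sequential design, the rows of the block have posterior covariance $(\theta^{-2}I+S_n)^{-1}$, where $S_n\succeq0$ and $\operatorname{tr}S_n\le n$. By convexity, the total variance is at least
$$\frac{p'd'}{\theta^{-2}+n/d'}=\frac{p'd'^2}{401n}.$$
This is of order $kd^2/n$ or $k^2p/n$, as required.

*The third term.* Write $\Lambda=\Lambda_{k,R}$ and $q=p/k$. Since $\Lambda\le q$, this term is at most $dp$. We may therefore assume $2k\le d\le p$.

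Use the prior of Lemma 4.2 with $T^2=c_1k\Lambda$, where $c_1$ is small. Then
$$\mathbb E\|\Delta\|_F^2=\sqrt{c_1}\,kd\sqrt{kp\Lambda}/n.$$
Since $\Lambda\ge1+\frac12\log q$, we may take $a_0=Ck\Lambda$, with $C$ independent of $c_1$.

Let $K_j$ be the part of $K$ accumulated in the first $j$ rounds, and put $M_j=a_0I+TK_j$. Define $D_j\succeq0$ by
$$M_j=M_{j-1}^{1/2}(I+D_j)M_{j-1}^{1/2}.$$
The inputs of the first round are independent of $G$, so $\mathbb E\operatorname{tr}D_1\le kT^2/a_0\le k$.

Pad the last round with zero inputs, so that there are exactly $n$ samples. For each sample index $i$, apply Lemma 4.2 to the following algorithm. It stops at the start of the round containing sample $i$, uses zero inputs afterwards, and returns $x_i$. Summing over $i$ gives
$$\mathbb E\sum_j\operatorname{tr}D_j\le CT^2.$$

Let $h=\lceil k/2\rceil$. The product of the $h$ largest singular values is submultiplicative. Together with the arithmetic–geometric mean inequality, this gives
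$$\mu_h(M_R)\le a_0\prod_{j=1}^R\Big(1+\frac{\operatorname{tr}D_j}h\Big).$$
Take $c_1$ small enough. By Markov's inequality, with probability at least $0.98$ we have $\operatorname{tr}D_1\le100k$ and $\sum_j\operatorname{tr}D_j\le h\Lambda/8$. Since $T\mu_h(K)\le\mu_h(M_R)$, on this event
$$\mu_h(K)\le C\sqrt{k\Lambda}\,\Big(1+\frac{\Lambda}{8(R-1)}\Big)^{R-1}.\tag{6}$$
The last factor is absent when $R=1$.

The right side of (6) is at most $C\sqrt p$. For $R=1$, this holds because $\Lambda=q$. For $R\ge2$, put $\rho=q^{1/(2R-1)}$ and distinguish two cases.

- If $\rho\ge2$, use $\Lambda\le R\rho$ and $1+\rho/4\le3\rho/4$. The right side is at most $C\sqrt{kR}\,(3/4)^{R-1}\rho^{R-1/2}\le C\sqrt{kq}$.
- If $\rho<2$, take the least $j$ with $q^{1/(2j-1)}<2$ to get $\Lambda\le3+\log_2q$. The right side is at most $C\sqrt{k\Lambda}\,e^{\Lambda/8}\le C\sqrt{kq}$.

Finally, reveal $G$. The rows of $U$ are then independent Gaussian vectors with covariance $(I+K/\sqrt p)^{-1}$. On the event above, at least $k/2$ eigenvalues of this covariance exceed a positive constant. By (G2), $s_k^2(G)\ge cd$ with probability at least $0.99$. The total conditional variance of $\Delta$ is then at least
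$$c\,\frac{T}{n\sqrt p}\,pdk\ \asymp\ \frac{kd\sqrt{kp\Lambda}}n .\qquad∎$$

### B.5 Proof of Theorem 4.3

For $\mathcal D(A)$, apply Theorem 4.1 with $k=k^\star$ and use (2). Every $A'\in\mathcal D(A)$ satisfies
$$t_{k^\star}(A')\le\big(\sqrt{t_{k^\star}(A)}+\|A'-A\|_F\big)^2\le\tfrac94k^\star\lambda_{k^\star}.$$
By (2), this gives the bound on $\mathrm{Err}_R(A',n)$.

For $\mathcal T(A)$, apply Theorem 4.1 at the zero matrix with $k=k^\star$. By (1), the resulting $\Delta$ belongs to $\mathcal T(A)$. Finally, $\mathrm{Err}_R$ is monotone in the tails $t_j$. ∎

## C Proofs of the results in Section 5

Put $\omega=\sqrt{k/d}$. Constants in this appendix may depend on $C_1$ and $H$, but not on $c_0$.

### C.1 Proof of Lemma 5.1

**The pilot.** Define
$$\bar A_\perp=(I-UU^\top)\bar A,\qquad M=\bar A_\perp^\top A_\perp,\qquad F=Z^\top US^{-1}.$$
Then $\bar A^\top U=(V+F)S$, $MV=0$ and $V^\top M=(ZV)^\top A_\perp$. By (G1) and (3), with probability at least $0.995$,
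$$\|\bar A_\perp\|\le C\sqrt{p\nu/d},\qquad\|V^\top M\|\le C\omega\lambda,\qquad|Mx|\le C_3\sqrt\lambda\,|A_\perp x|\ \text{ for all }x.\tag{7}$$
For the last bound, restrict $Z^\top$ to the range of $A_\perp$, which has dimension at most $d$. In particular, $\|M\|\le C_3\lambda$.

Let $W$ be the positive semidefinite square root of
$$c\sum_{j\ge0}\frac{(M^j)^\top W_0M^j}{(2C_3\lambda)^{2j}},\qquad W_0=\frac{A_\perp^\top A_\perp}\lambda+\frac{M^\top VV^\top M}{\omega^2\lambda^2}.$$
We have $\|W_0\|\le C$ and $\operatorname{tr}W_0\le Ck$, and the series converges geometrically. A suitable $c$ therefore gives (i). The definition of $W$ and (7) also give $WV=0$ and
$$|Mx|+|WMx|\le C\lambda|Wx|,\qquad|V^\top Mx|\le C\omega\lambda|Wx|.\tag{8}$$

The matrix $W$ depends on $Z$ only through $(I-UU^\top)Z$. It is therefore independent of $F$. By (G1), with probability at least $0.995$,
$$\|F\|\le C,\qquad\|V^\top F\|+\|WF\|\le C\omega\le\tfrac12,\tag{9}$$
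where the last inequality holds because $c_0$ is small. Fix a pilot satisfying (7) and (9).

**Decomposition of a step.** Put $h=\|WX\|$, $\gamma=\lambda/\sqrt\rho$ and $\bar\gamma=\gamma+\lambda h$. Then $B=(V+F)\Theta+E$, where
$$\Theta=S^2V^\top X+\frac{SU^\top N}{\sqrt m},\qquad E_0=MX+\frac{\bar A_\perp^\top N}{\sqrt m},\qquad E=E_0+\frac{\hat\gamma\,\Xi}{\sqrt d}.$$
We claim that there is a random variable $\chi_0\ge1$, with $\mathbb E\chi_0^{24}\le C$, for which the following hold.

(a) $\|E\|\le C\chi_0^2\bar\gamma$, $\ \|V^\top E\|\le C\chi_0^2\omega\bar\gamma$, and $\|WE\|\le C\chi_0^2(\omega\gamma+\lambda h)$.

(b) $s_b(B)\ge\gamma/\chi_0$.

(c) For every $v\in\mathbb R^r$, there is $x$ in the range of $B$ with $V^\top x=v$ and $|x|\le C\chi_0^2|v|/\omega$.

(d) For every $z_0\in\mathbb R^b$, there is $z$ with $\Theta z=S^2V^\top Xz_0$ and $|z|\le C\chi_0^2|z_0|$.

We take $\chi_0$ to be the maximum of 1 and the finitely many normalized Gaussian norms and inverse singular values used below. Its moment bound follows from (G1) and (G2). For large $H$ and small $c_0$, we have $8r\le b$ and $200\le b\le d/4$, so (G2) applies in each case.

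For (a), note that $\|\bar A_\perp\|/\sqrt m\le C\gamma/\sqrt d$ by (7). By (G1), the matrix $\bar A_\perp^\top N/\sqrt m$ has norm at most $C\chi_0\gamma$. Its products with $V^\top$ and $W$ have norm at most $C\chi_0\omega\gamma$. The same bounds hold for $\hat\gamma\,\Xi/\sqrt d$, with $\hat\gamma$ in place of $\gamma$. Since $B_0-E_0$ has rank at most $r<b/2$,
$$\hat\gamma\le\gamma+\|E_0\|\le C\chi_0\bar\gamma.$$
Together with (8), this proves (a).

For (b), condition on $N$ and apply (G2) to $B^\top$.

For (c), let $O_1$ contain the bottom $b/2$ right singular vectors of $B_0$. Then $\|BO_1\|\le C\chi_0\hat\gamma$. Given $N$, (G2) yields $s_r(V^\top BO_1)\ge\omega\hat\gamma/\chi_0$. Take $x=BO_1(V^\top BO_1)^\dagger v$.

For (d), let $O_2$ have $b-r$ orthonormal columns in $\ker(V^\top X)$, and take
$$z=z_0-O_2(U^\top NO_2)^\dagger U^\top Nz_0.$$
Then $U^\top Nz=0$ and $V^\top Xz=V^\top Xz_0$. The bound on $|z|$ follows from (G1) and (G2).

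**First inequality.** Let $x=Bz$ be a unit vector. By (b), $|z|\le\chi_0/\gamma$. We have
$$(I+V^\top F)\Theta z=V^\top x-V^\top Ez.$$
So (9) and (a) give $|\Theta z|\le C\chi_0^3(1+\omega\sqrt\rho\,h)$. Since $WV=0$,
$$|Wx|\le\|WF\|\,|\Theta z|+\|WE\|\,|z|\le C\chi_0^3(\omega+\sqrt\rho\,h).$$

**Second inequality.** Choose $z_0$ with $V^\top Xz_0=e_i/s_i^2$ and $|z_0|=a_i(X)/s_i^2$. Take $z$ from (d). Then $Bz=(V+F)e_i+Ez$. By (9) and (a),
$$|Bz|+\omega^{-1}|V^\top Bz-e_i|\le C\chi_0^4\big(1+\bar\gamma\,a_i(X)/s_i^2\big).$$
Remove the discrepancy $V^\top Bz-e_i$ by means of (c). This gives
$$a_i(X^+)\le C\chi_0^6\big(1+\bar\gamma\,a_i(X)/s_i^2\big).$$
Both inequalities in (ii) thus hold with $\chi=C\chi_0^6$. ∎

### C.2 Proof of Theorem 5.2

Let $\chi_j$ be the variable of Lemma 5.1 at step $j$. Define
$$\bar h_0=\min\{1,C\sqrt{\ell/d}\},\qquad\bar h_{j+1}=\min\big\{1,\,2\chi_j\sqrt{\rho^{(j)}}\,\bar h_j\big\},$$
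where $C\ge1$ exceeds the constants in (4). By induction, $\bar h_j\ge\max\{\omega,\|WX_j\|\}$. Since $\chi_j\ge1$, we also have $\bar h_L^2\ge\vartheta$.

Fix $i\le r$, and track the product $\pi_j=a_i(X_j)\bar h_j$. Multiply the second inequality of Lemma 5.1(ii) by $\bar h_{j+1}$, and use the two upper bounds that define $\bar h_{j+1}$. This gives
$$\pi_{j+1}\le\chi_j+3\chi_j^2\,\frac\lambda{s_i^2}\,\pi_j .$$
The fourth moment of $\chi_j$ is bounded conditionally on the past. Hence
$$\|\pi_{j+1}\|_{L^2}\le C_4+C_4\,\frac{\lambda}{s_i^2}\,\|\pi_j\|_{L^2},$$
where we may take $C_4\ge1$. By (4), $\pi_0\le C$. So $\mathbb E\pi_L^2\le C$ whenever $s_i^2\ge2C_4\lambda$.

For such an $i$, choose $z$ with $V^\top X_Lz=e_i$ and $|z|=a_i(X_L)$. Let $u_i$ be the $i$-th left singular vector of $A$. The last response $Y$ satisfies
$$Yz=s_iu_i+A_\perp X_Lz+\sqrt{\lambda\vartheta/p}\;Nz .$$
Since $(I-Q)Y=0$,
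$$\mathbb E\,|(I-Q)s_iu_i|^2\le\mathbb E\big[a_i(X_L)^2\,(C\lambda\bar h_L^2+\lambda\vartheta)\big]\le C\lambda\,\mathbb E\pi_L^2\le C\lambda.$$
For every other singular direction, use $|(I-Q)s_iu_i|^2\le s_i^2<2C_4\lambda$. Summing over $i$ and applying (3) gives
$$\mathbb E\|A-QA\|_F^2\le C\sum_i\min\{s_i^2,\lambda\}\le Ck\lambda.\qquad∎$$

## D Proof of Theorem 6.1

### D.1 The case $R=1$ or $p<8d$

Theorem 5.1 of Zheng et al. (2025) states that thresholding the singular values of $A+Z$ at $\xi\ge2\|Z\|$ gives squared error at most $18\min_k\{4k\xi^2+t_k(A)\}$. By (G1), $\xi=C\sqrt{d(p+d)/n}$ is admissible with probability at least $0.9$. In both cases $d(p+d)\lesssim\tau_{k,R}$, which proves the theorem.

From now on, $R\ge2$ and $p\ge8d$.

### D.2 Comparison of the levels

We show that $\lambda'_k\asymp\lambda_k$. Since $J\le R$, we have $\lambda'_k\ge\lambda_k$. For the converse, let $j$ attain the minimum in $\Lambda=\Lambda_{k,R}$.

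If $j\le J$, then $\rho_k\ge2$ gives $J\rho_k/\Lambda\le(J/j)\,2^{1-J/j}\le2$.

If $j>J$, then $J<R$, and maximality of $J$ gives $\rho_d<4$. Also $J\le\log_2(p/k)\lesssim\Lambda$. Put $x=d^2/(kp)$, so that $\rho_k=\rho_d^2\,x^{1/(2J-1)}$. If $x\le2^{2J-1}$, then $J\rho_k\lesssim\Lambda$. Otherwise $J\rho_k\lesssim x^{1/3}\log_2x\lesssim x$, and so $\psi_k\lesssim d^2$.

In every case, $\psi_k\lesssim\tau_{k,R}$.

The sequence $\lambda'_k$ has the monotonicity properties used to prove (2). Let $k'$ be the least $k$ with $t_k(A)\le k\lambda'_k$. It now suffices to bound the squared error by $Ck'\lambda'_{k'}$.

We also record that $J\rho_k\le\rho_k^{2J-1}=p/k$. Hence $\psi_k\le dp$, and
$$\nu\le\lambda'_k\le3p\nu/d.\tag{10}$$

### D.3 The number of samples

The total number of probed columns is $O(d)$, because $k\lceil\log_2(d/k)\rceil\lesssim d$. Rounding the efforts up therefore costs $O(d)$ samples. Apart from rounding, the pilots cost $2n$.

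Put $k_0=d^2/p$. The rank tests cost
$$3\sum_{k\in\mathcal K}\frac{d\sqrt{kp}}{\lambda'_k}\le3n\sum_{k\in\mathcal K}\min\{k/k_0,\,k_0/k\}^{1/2}\lesssim n .$$

For the starting frames, put $\phi_k=\psi_k/(n\lambda'_k)$. We have
$$\psi_k=d^2\sqrt J\,\rho_d\,(k/k_0)^{(J-1)/(2J-1)},$$
and the exponent lies in $[1/3,1/2)$. Therefore
$$\phi_k\le\min\big\{1,\ \sqrt J\,\varrho^2\min\{k/k_0,\,k_0/k\}^{1/3}\big\}.$$
The sets $\{k:\ell(k)=\ell\}$ lie in distinct intervals $(\varrho^{i-1},\varrho^i]$. Outside $O(1+\log J)$ such intervals around $k_0$, the bound on $\phi_k$ decays geometrically. So the starting frames cost
$$\frac{2Hn}{\sqrt J}\sum_\ell\ \max_{k:\,\ell(k)=\ell}\phi_k\ \lesssim\ n\,\frac{1+\log J}{\sqrt J}\ \lesssim\ n.$$

The steps after the first cost at most
$$JHk\rho_kp\nu/\lambda^2=H\psi_k^2/(n\lambda^2)\le Hn.$$

In the last round, $\vartheta=\min\{1,k\rho_k^L/d\}$, which equals 1 unless $L=J-1$. Since $dp\,\rho_k^{-(J-1)}=d\sqrt{kp\rho_k}\le\psi_k$, this round costs
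$$\frac{Hkp}{\lambda\vartheta}\le\frac H\lambda\max\{kp,\psi_k\}\le Hn.$$

### D.4 The rank tests

Fix $k\in\mathcal K$ and its test frame $\Omega$. Put $\lambda=\lambda_k'$ and $D=\sum_i\min\{1,s_i^2(A)/\lambda\}$. Split $A$ at level $\lambda$ as in Section 5. Let $A_\lambda$ be obtained from $A$ by clipping its singular values at $\sqrt\lambda$.

Except with probability $3e^{-10k}$, (G3) holds with $\epsilon\le Ck\lambda/d$, and (G1) gives
$$\sqrt d\,\|A_\perp\Omega\|\le\sqrt{\lambda D}+C\sqrt{k\lambda},$$
$$\sqrt d\,s_{3k}(A\Omega)\ge\sqrt d\,s_{3k}(A_\lambda\Omega)\ge\sqrt{\lambda D}-C\sqrt{k\lambda}.$$
These events hold for all $k\in\mathcal K$ with probability at least $0.99$. They have two consequences.

- If $k\ge k'$, then $D\le2k$. Hence $V^\top\Omega$ has a nonzero kernel, and $s_{3k}(A\Omega)\le\|A_\perp\Omega\|\le C\sqrt{k\lambda/d}$. So $k$ is accepted, provided $C_2$ is large enough.
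- If $k$ is accepted, the second display and (G3) give $D\le C_1k$.

This fixes $C_2$ and then $C_1$. The constants $H$ and $c_0$ are chosen afterwards.

If no $k$ is accepted, then $k'>c_0d/2$. In that case
$$\mathbb E\|\bar A'-A\|_F^2=pd^2/n\lesssim k'\lambda'_{k'},$$
and Markov's inequality finishes the proof.

Otherwise the selected $k$ is at most $2k'$. By (10), it satisfies (3). Condition on the rank tests, which are independent of the other probes of round 1.

### D.5 The starting frame

Assume $r\ge1$. We verify (4). Write $\Omega=\Omega_\ell$ and $\bar b=H\ell$. Since $\ell\le k\rho_k$ and $\psi_k\le n\lambda$,
$$m_\ell\ge\frac{d\sqrt{p/\ell}}{\lambda},\qquad m_\ell\ge\frac{\psi_k^2}{J\ell n\lambda^2}=\frac{k\rho_k}\ell\cdot\frac{p\nu}{\lambda^2}.$$
The second inequality shows that the first step has enough effort for its gain.

Fix a pilot as in Lemma 5.1. For large $H$, the following hold together with probability at least $0.97$:
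$$\|W\Omega\|\le C\sqrt{\ell/d},\qquad s_r^2(V^\top\Omega)\ge\frac{\bar b}{4d},\qquad\|A_\perp\Omega\|_F^2\le100\,C_1k\lambda\,\frac{\bar b}d,$$
and (G3) holds for the first response with $\epsilon\le\lambda\bar b/(64d)$.

The first bound is (G1). The second is (G1) after exchanging the fixed and random frames, which rotation invariance permits. The third is Markov's inequality. The bound on $\epsilon$ uses the first inequality for $m_\ell$.

If $\bar b>b$, then for large $H$,
$$s_{b+1}^2(A\Omega)\le\frac{\|A_\perp\Omega\|_F^2}{b-r}\le\frac{\lambda\bar b}{64d}.$$
By (G3), every unit vector $z$ orthogonal to the columns of $O$ therefore satisfies
$$\lambda\,|V^\top\Omega z|^2\le|A\Omega z|^2\le4s_{b+1}^2(A\Omega)+4\epsilon\le\frac{\lambda\bar b}{8d}.$$
It follows that
$$V^\top X_0X_0^\top V=V^\top\Omega\Omega^\top V-V^\top\Omega(I-OO^\top)\Omega^\top V\succeq\frac{\bar b}{8d}\,I .$$
When $\bar b=b$, the subtracted term vanishes and the same conclusion holds. Hence $a_i(X_0)\le\sqrt{8d/\bar b}$. Also $\|WX_0\|\le\|W\Omega\|$. This proves (4).

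### D.6 The error bound

If $r\ge1$, Theorem 5.2 gives $\mathbb E\|A-QA\|_F^2\le Ck\lambda$, conditionally on the events above. If $r=0$, the same bound follows from $\|A\|_F^2\le C_1k\lambda$.

The projector $Q$ has rank at most $b$ and is independent of $\bar A'$. Therefore, with the same conditioning,
$$\mathbb E\|Q\bar A'-A\|_F^2\le Ck\lambda+b\nu\lesssim k\lambda'_k\lesssim k'\lambda'_{k'}\asymp\mathrm{Err}_R(A,n).$$
The conditioning events fail with total probability at most $0.05$. Markov's inequality at level $0.05$ gives the claimed bound with probability at least $0.9$.

Finally, replacing $n$ by a small constant multiple meets the sample budget when $n\ge Cd$. It changes $\mathrm{Err}_R(A,n)$ by at most a constant factor. ∎
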